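# Linear versus sublinear convergence of a non-monotone smoothing-type algorithm on a degenerate second-order cone program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing-type algorithm of Tang, Dong, Fang and Sun uses the Zhang–Hager non-monotone line search, whose memory is set by a weight $\lambda\in[0,1)$. We ask whether this weight can change the rate of convergence. We give a strictly feasible second-order cone program with three cones and a unique solution on which it does, at an explicit threshold $\lambda^*(\sigma)$. For the Armijo constant $\sigma=10^{-4}$ the threshold is $0.5397\ldots$. The runs considered start from an explicit set of points near the solution, with a small smoothing parameter. If $\lambda>\lambda^*(\sigma)$, every step is a full Newton step and the convergence is R-linear. If $\lambda<\lambda^*(\sigma)$, which includes the monotone search, the $k$th residual is at least $Ck^{-7/4}$. If the initial multiplier is changed so as to satisfy the dual equation, the sublinear bound holds for every $\lambda<1$.

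*Keywords:* second-order cone programming; smoothing Newton algorithm; non-monotone line search; degeneracy; rate of convergence

*MSC 2020:* 90C25, 90C30, 65K05

## 1. Introduction

Let $\mathcal K$ be a product of second-order cones $\mathcal K^{n_i}=\{(x_1,\tilde x):x_1\ge\|\tilde x\|\}$, and let $A$ have full row rank. We consider the second-order cone program (SOCP) and its dual,
$$\text{(P)}\quad \min\{c^{\rm T}x: Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\quad\max\{b^{\rm T}y: A^{\rm T}y+s=c,\ s\in\mathcal K\}.$$

Smoothing-type algorithms replace the optimality conditions by a system $H(z)=0$ that contains a smoothing parameter, and apply a damped Newton method to it [10]. Tang, Dong, Fang and Sun [12] studied such an algorithm with the smoothing function of [6] and the line search of Zhang and Hager [13]; see also [7]. This search compares the new value of $\|H\|^2$ with an average of the earlier values, discounted by a weight $\lambda$. The choice $\lambda=0$ gives the monotone Armijo search.

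It is proved in [12] that all accumulation points are solutions, and that the convergence is quadratic under a nonsingularity condition. Neither statement depends on $\lambda$. The case for $\lambda>0$ rests on experiments and on the familiar picture of iterates creeping along a curved valley. This suggests a question.

*Can the weight $\lambda$ change the rate of convergence on a fixed, strictly feasible SOCP, and if so, how large must it be?*

We know of no earlier answer. The worst-case bounds for non-monotone searches in [1], [4] have the same order as the monotone ones. Panier and Tits [9] showed that a non-monotone search avoids the Maratos effect in sequential quadratic programming. This is the closest earlier idea, but it concerns penalty functions near regular solutions. With the residual as merit function, full steps are eventually accepted near a regular solution. Fischer, Izmailov and Solodov [3] proved that this remains true, from large sets of starting points, near singular solutions of smooth equations that satisfy a 2-regularity condition. For smoothing methods in conic programming, the fast local rates in [8], [12] assume nondegeneracy, and the polynomial bound in [2] is for a different, path-following algorithm.

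In this paper we answer the question on one SOCP, a conic form of $\min t^8$. It is a chain of squaring constraints of the type used by Sturm [11] for error bounds. We find a number $\lambda^*(\sigma)$, where $\sigma$ is the Armijo constant, and prove the following for explicit starting points sufficiently close to the solution.

1. If $\lambda>\lambda^*(\sigma)$, the tolerance $\|H\|\le{\rm tol}$ is reached in $O(\log(1/{\rm tol}))$ iterations (Theorem 4.1).
2. If $\lambda<\lambda^*(\sigma)$, the same starting points need at least $C\,{\rm tol}^{-4/7}$ iterations (Theorem 4.2(a)).
3. If only the initial multiplier is changed, so that the dual equation holds, the second bound holds for every $\lambda<1$ (Theorem 4.2(b)).

The mechanism is as follows. A violated cone constraint enters the Newton matrix as though the violation were a multiplier. In our problem the true multiplier is much smaller than the violation caused by one full step. Full steps therefore alternate between a move along the valley, which raises the residual, and a correction, which lowers it. Each correction multiplies the reference value of the line search by about $\lambda$. The threshold is the point at which the reference value starts to fall faster than the peaks of the residual.

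Section 2 contains preliminaries. The algorithm and the problem are given in Section 3, and the theorems are proved in Section 4. Section 5 lists values of the threshold, and Section 6 concludes.

We write $u\asymp v$ if $u=O(v)$ and $v=O(u)$. The letter $C$ denotes positive constants.

## 2. Preliminaries

All our cones are three-dimensional. We identify $x\in\mathcal R^3$ with the matrix
$$X=\begin{pmatrix}x_1+x_2&x_3\\ x_3&x_1-x_2\end{pmatrix}.$$
Then $\mathcal K^3$ is the positive semidefinite cone, the Jordan product is $X\circ S=(XS+SX)/2$, the identity element $\mathbf e$ is $I$, and $x^{\rm T}s=\frac12\operatorname{tr}XS$.

Let $Y_{++},Y_{--},Y_{+-}$ be the entries of a symmetric matrix $Y$ in the orthonormal basis obtained by normalizing $(1,\tau)$ and $(-\tau,1)$. Direct computation gives
$$\begin{gathered}(1+\tau^2)Y_{++}=Y_{11}+2\tau Y_{12}+\tau^2Y_{22},\qquad (1+\tau^2)Y_{--}=\tau^2Y_{11}-2\tau Y_{12}+Y_{22},\\ Y_{+-}=Y_{12}-\tau Y_{11}+\tau Y_{--}=Y_{12}+\tau Y_{22}-\tau Y_{++}.\end{gathered}\tag{2.1}$$

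The threshold is defined through the functions
$$G(\eta):=1-3\eta^2+2\eta^3,\qquad F(d):=\frac1{6+G\big(d^2/(1-d)^2\big)}.$$
The function $G$ decreases on $[0,1]$. The function $F$ maps $[0,0.15]$ into $[1/7,\,0.14292]$, and $0\le F'<0.01$ there. So $F$ has a unique fixed point $d^*=0.142903\ldots$ in this interval. Put $q:=1-d^*$, so that $q^4=0.53965\ldots$.

For $\sigma\in(0,1/2)$, let $\lambda^*(\sigma)$ be the root in $(0,1)$ of
$$\lambda\,[1-2\sigma(1-\lambda)]=q^4.\tag{2.2}$$
The left side increases from $0$ to $1$ on $[0,1]$, so the root is unique.

## 3. The algorithm

For $z=(\mu,x,y,s)$ define, blockwise,
$$\varphi(\mu,x,s):=(1+\mu)(x+s)-\sqrt{(1-\mu)^2(x-s)^2+4\mu^2\mathbf e},$$
and put
$$H(z):=\big(\mu,\ b-Ax,\ c-A^{\rm T}y-s,\ \varphi(\mu,x,s)\big),\qquad\Psi(z):=\|H(z)\|^2.$$

**Algorithm 3.1** ([12]). Take $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, and $z^0=(\mu_0,x^0,y^0,s^0)$ with $\mu_0>0$ and $\mu_0\gamma<1$. Set $\Gamma_0:=\Psi(z^0)$ and $Q_0:=1$. For $k=0,1,\dots$, while $H(z^k)\neq0$, do the following.

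*Step 1.* With $\beta_k:=\gamma\min\{1,\Psi(z^0),\dots,\Psi(z^k)\}$, solve
$$H(z^k)+H'(z^k)\Delta z^k=(\mu_0\beta_k,0,0,0).$$

*Step 2.* Set $z^{k+1}:=z^k+\alpha_k\Delta z^k$, where $\alpha_k$ is the largest of $1,\delta,\delta^2,\dots$ for which
$$\Psi(z^{k+1})\le[1-2\sigma(1-\mu_0\gamma)\alpha_k]\,\Gamma_k.\tag{3.1}$$

*Step 3.* Choose $\lambda_k\in[0,\lambda]$, where $\lambda<1$ is fixed. Set
$$Q_{k+1}:=\lambda_kQ_k+1,\qquad\Gamma_{k+1}:=\big(\lambda_kQ_k\Gamma_k+\Psi(z^{k+1})\big)/Q_{k+1}.$$

We write $\Psi_k:=\Psi(z^k)$. The following facts are Lemmas 3.1, 3.2, 4.1 and Theorem 3.2 of [12], whose proofs apply blockwise to products of cones.

- $H'(z)$ is invertible for $\mu>0$, and the algorithm is well defined.
- $\Psi_k\le\Gamma_k$ and $\Gamma_{k+1}\le\Gamma_k$.
- $\mu_0\beta_k\le\mu_k$. This holds for arbitrary step sizes in $(0,1]$.

Since $Q_{k+1}\le1/(1-\lambda)$ and $\Psi_{k+1}\le\Gamma_k$, we also have
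$$\Gamma_{k+1}\le\lambda\Gamma_k+(1-\lambda)\Psi_{k+1}.\tag{3.2}$$

We call $z^N:=z+\Delta z$ the *Newton point*. It satisfies both linear equations, and $\mu^N=\mu_0\beta_k=\theta\mu$ with $\theta\in(0,1]$. For given $\mu,x,s,\theta$ it does not depend on $y$.

**Lemma 3.1.** *In one block, let $X-S$ have eigenvalues $w_+>w_-$ with eigenvectors $(1,\tau)$ and $(-\tau,1)$. Put $\omega_\pm:=(1-\mu)w_\pm$ and*
$$U:=\tfrac12\Big(\sqrt{\omega_+^2+4\mu^2}+\omega_+\Big),\qquad V:=\tfrac12\Big(\sqrt{\omega_-^2+4\mu^2}-\omega_-\Big),$$
$$\hat X:=X^N+\mu\big(S^N-(1-\theta)S\big),\qquad \hat S:=S^N+\mu\big(X^N-(1-\theta)X\big).$$
*Then*
$$\hat X_{--}=\frac{2\theta\mu^2}V-\frac{\mu^2}{V^2}\hat S_{--},\qquad \hat S_{++}=\frac{2\theta\mu^2}U-\frac{\mu^2}{U^2}\hat X_{++},\qquad \hat S_{+-}=-\frac VU\hat X_{+-}.\tag{3.3}$$

*Proof.* Let $\omega=(1-\mu)(X-S)$ and $T=\sqrt{\omega^2+4\mu^2I}$. The linearization of $\omega$ at the Newton point is $\hat X-\hat S$, and that of $(1+\mu)(X+S)$ is $\hat X+\hat S$. By the Newton equation, the linearization of $T$ is also $\hat X+\hat S$. Differentiating $T^2=\omega^2+4\mu^2I$ now gives
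$$T\circ(\hat X+\hat S)=\omega\circ(\hat X-\hat S)+4\theta\mu^2I.$$
With $u=(T+\omega)/2$ and $v=(T-\omega)/2$, this reads $u\circ\hat S+v\circ\hat X=2\theta\mu^2I$. In the eigenbasis, $u=\operatorname{diag}(U,\mu^2/V)$ and $v=\operatorname{diag}(\mu^2/U,V)$. The three entries of the equation give (3.3). □

**The problem.** From now on $\mathcal K=\mathcal K^3\times\mathcal K^3\times\mathcal K^3$, and (P) is
$$\min\ \tfrac14(x^3_1-x^3_2)\quad\text{s.t.}\quad x^i_1+x^i_2=1\ \ (i=1,2,3),\qquad x^i_1-x^i_2=x^{i+1}_3\ \ (i=1,2),\qquad x\in\mathcal K,\tag{3.4}$$
where the superscript numbers the block. The points that satisfy the linear equations of (P) and (D) are
$$X_i=\begin{pmatrix}1&t_i\\ t_i&t_{i+1}\end{pmatrix},\qquad S_i=\begin{pmatrix}a_i&-\nu_{i-1}/2\\-\nu_{i-1}/2&\nu_i\end{pmatrix},\qquad \nu_0=0,\quad\nu_3=\tfrac12.\tag{3.5}$$
Their free coordinates are $t_1,\dots,t_4,\nu_1,\nu_2,a_1,a_2,a_3$.

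Thus (P) minimizes $t_4/4$ subject to $t_{i+1}\ge t_i^2$, and (D) maximizes $-(a_1+a_2+a_3)/2$. The matrix $A$ has full row rank, and both problems are strictly feasible. The unique zero $z^*$ of $H$ has all free coordinates equal to zero.

**The starting points.** We call $z^0$ an *$\varepsilon$-start* if $0<\mu_0\le\varepsilon^9$ and $(x^0,s^0)$ has the form (3.5), with $t_1=\varepsilon$ and with each of
$$t_2-\varepsilon^2,\quad t_3-\varepsilon^4,\quad t_4-\varepsilon^8,\quad\nu_1-2\varepsilon^6,\quad\nu_2-\varepsilon^4,\quad a_1,\ a_2,\ a_3$$
at most $\varepsilon^8$ in absolute value. The start is *loose* if $\|c-A^{\rm T}y^0-s^0\|\ge\varepsilon$, and *tight* if $A^{\rm T}y^0+s^0=c$.

## 4. Convergence analysis

For points of the form (3.5) we write
$$t:=t_1,\qquad f:=t_1^2-t_2,\qquad g:=t_2^2-t_3,\qquad\eta:=f/t^2,\qquad\kappa:=\nu_1+f.$$
So $f$ and $g$ are the violations of the first two cone constraints.

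Fix $\bar d\in(d^*,0.15]$. Since $F(\bar d)<\bar d$, we can choose $\bar\eta$ and $\bar G$ with
$$\frac{\bar d^2}{(1-\bar d)^2}<\bar\eta\le\frac1{20},\qquad 0.9\le\bar G<G(\bar\eta),\qquad\frac1{6+\bar G}<\bar d.\tag{4.1}$$
Let $\Omega$ be the set of all $(\mu,x,s)$ with $(x,s)$ of the form (3.5), $0<t\le\varepsilon$, and
$$0<\mu\le t^{13/2},\qquad |a_i|,\ |t_4|,\ |\nu_2-t_3|\le t^6,\qquad|t_3|\le150t^4,\qquad|\nu_1|\le150t^6,\tag{4.2}$$
$$-t^{13/2}\le f\le\bar\eta t^2,\qquad\kappa\ge2\bar Gt^6.\tag{4.3}$$
On $\Omega$ we have $t_2\asymp t^2$, $g=O(t^4)$ and $\kappa=O(t^2)$.

Throughout, $\varepsilon$ is sufficiently small, and then every $\varepsilon$-start lies in $\Omega$. In Lemmas 4.1–4.3 the constants in $O(\cdot)$ are absolute.

**Lemma 4.1.** *Let $(\mu,x,s)\in\Omega$ and $A^{\rm T}y+s=c$. Then*
$$\|H(z)\|=O(|f|+|g|+t^6),\qquad f\le C\|H(z)\|,\qquad t^7\le C\|H(z)\|.$$
*If $\eta\ge1/100$, then $\Psi(z)=2f^2(1+O(t^2))$.*

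*Proof.* On $\Omega$ we have $\varphi(\mu,\cdot)-\varphi(0,\cdot)=O(\mu)$. The map $\varphi(0,X,S)=X+S-|X-S|$ is Lipschitz and vanishes at complementary pairs. For $i=2,3$ the pair $(X_i,S_i)$ is within $O(|g|+t^6)$ of the complementary pair
$$\begin{pmatrix}1&t_i\\t_i&t_i^2\end{pmatrix},\qquad m_i\begin{pmatrix}t_i^2&-t_i\\-t_i&1\end{pmatrix},\qquad m_2=t_2^2,\quad m_3=\tfrac12.$$
In the first block $S_1=O(t^6)$, and the smaller eigenvalue of $X_1$ is $-f(1+O(t^2))$. So this block of $\varphi$ has norm $\sqrt2\max\{f,0\}(1+O(t^2))+O(t^6)$. This proves the first and the last assertion.

Let $R=\varphi(0,X_1,S_1)$, which is $O(\|H(z)\|)$. The matrices $X_1-R/2$ and $S_1-R/2$ are positive semidefinite and have product zero. Hence $f=-\det X_1\le C\|H(z)\|$ and $t\nu_1=(X_1S_1)_{12}=O(\|H(z)\|)$. Therefore $2\bar Gt^7\le t\kappa\le C\|H(z)\|$. □

The next lemma describes one step. A superscript $+$ refers to the point $z+\alpha\Delta z$.

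**Lemma 4.2.** *Let $(\mu,x,s)\in\Omega$ and $\theta\in(0,1]$, and put $d:=1-t_1^N/t$. There is a number $D$ such that*
$$D=\frac{2G(\eta)\,(1+O(t^{1/2}))}{\kappa t^{-6}+12(1-\eta)^2},\qquad 0<d=D+O(\kappa),\tag{4.4}$$
$$t_2^N=(1-2D)t^2+O(t^2\kappa+t^7),\qquad t_3^N=2t_2t_2^N-t_2^2+O(t^8),\tag{4.5}$$
$$\nu_1^N=\big[2G(\eta)-12(1-\eta)^2D\big]t^6+O(t^8),\tag{4.6}$$
*and $a_i^N$, $t_4^N$, $\nu_2^N-t_3^N$ are $O(t^{13/2})$. For $\alpha\in(0,1]$ we have $t^+=(1-\alpha d)t$ and*
$$f^+=(1-\alpha)(1+O(\alpha t^4))f+\alpha^2t^2D^2+O(\alpha t^7),\tag{4.7}$$
$$g^+=(1-\alpha)g+\alpha^2(t_2^N-t_2)^2+O(\alpha t^8).\tag{4.8}$$

*Proof.* We first compute the data of Lemma 3.1 for $W_i=X_i-S_i$. The determinants of $W_1,W_2,W_3$ are
$$-\kappa+O(t^8),\qquad-t_2^2+O(t^6),\qquad-\tfrac12+O(t^6).$$
Their larger eigenvalues are $1+O(t^2)$, $1+O(t^4)$ and $1+O(t^6)$. In each block $\tau=W_{12}/(W_{11}-w_-)$. Put $\kappa_i:=V_i/U_i$. Using $\mu\le t^{13/2}$ and $\kappa\ge t^6$, we obtain $U_i\asymp1$ and
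$$\begin{aligned}\tau_1&=t(1+O(\kappa)),&\tau_2&=t_2(1+O(t^4)),&\tau_3&=O(t^4),\\ \kappa_1&=\kappa(1+O(t)),&\kappa_2&=t_2^2(1+O(t^2)),&\kappa_3&=\tfrac12+O(t^6).\end{aligned}\tag{4.9}$$
Also $\tau_1\le t+2t^7$, because $w_-<0$ and $|a_1|\le t^6$.

Put $(\epsilon_1,\epsilon_2,\epsilon_3):=(t,t^2,t^4)$. Let $M\ge1$ be the least number such that
$$|t_i^N|\le M\epsilon_i\ \ (i\le3),\qquad|\nu_2^N|\le Mt^4,\qquad|t_4^N|,\ |\nu_1^N|,\ |a_i^N|\le Mt^6.$$
The $(1,1)$ entry of $\hat S_i-S_i^N$ is $\theta\mu$, and its other entries are $O(M\mu\epsilon_i)$. The entries of $\hat X_i-X_i^N$ are $O(M\mu t^4)$, except for the $(2,2)$ entry in block 3, which is $\theta\mu/2$. In particular $(\hat S_i)_{--}=O(MV_i)$ and $(\hat X_i)_{++}=O(M)$. So (3.3) gives
$$(\hat X_i)_{--}=O(M\mu^2/V_i),\qquad(\hat S_i)_{++}=O(M\mu^2).$$
By (2.1), these two estimates yield $a_i^N,t_4^N=O(Mt^{13/2})$ and
$$t_2^N=2\tau_1t_1^N-\tau_1^2+O(Mt^7),\qquad t_3^N=2\tau_2t_2^N-\tau_2^2+O(Mt^9).\tag{4.10}$$
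By the second line of (2.1), the last equation in (3.3) becomes
$$\hat S_{12}+\tau_i\hat S_{22}+\kappa_i(\hat X_{12}-\tau_i\hat X_{11})=\tau_i(\hat S_{++}-\kappa_i\hat X_{--})=O(M\epsilon_i\mu^2).$$
Hence
$$\tfrac12\nu_{i-1}^N=\tau_i\nu_i^N+\kappa_i(t_i^N-\tau_i)+O(Mt^{13/2}\epsilon_i),\qquad i=1,2,3.\tag{4.11}$$

Define $D:=(\tau_1-t_1^N)/t$. By (4.9) and (4.10), the relations (4.5) hold with the error terms multiplied by $M$. For $i=3$, (4.11) gives $\nu_2^N=t_3^N+O(Mt^{10})$. For $i=2$ it then gives
$$\nu_1^N=2t_2\nu_2^N+2t_2^2(t_2^N-t_2)+O(Mt^8)=6t_2^2t_2^N-4t_2^3+O(Mt^8).$$
Since $t_2=(1-\eta)t^2$, this is (4.6) with error $O(Mt^8)$. For $i=1$ it gives $\nu_1^N=\kappa_1D+O(Mt^{13/2})$. Comparing the two expressions for $\nu_1^N$, we get
$$\big(\kappa_1t^{-6}+12(1-\eta)^2\big)D=2G(\eta)+O(Mt^{1/2}).$$
Thus $D=O(1+Mt^{1/2})$. Substituting back shows that $M\le C(1+Mt^{1/2})$, so $M=O(1)$.

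This proves (4.4)–(4.6) and the bounds on $a_i^N$, $t_4^N$, $\nu_2^N-t_3^N$. Here $d>0$ because $d=D+1-\tau_1/t\ge D-2t^6$ and $D\ge t^4/C$.

Finally, we have the identity $f^+=(1-\alpha)f+\alpha f^N-\alpha(1-\alpha)t^2d^2$. By (4.10), $f^N=t^2D^2+O(t^7)$. By (4.4),
$$d^2=D^2+O(D\kappa+\kappa^2)=D^2+O(t^6+t^2|f|).$$
This gives (4.7). Expanding $g^+$ and using (4.5) gives (4.8). □

**Lemma 4.3.** *Let $z^0$ be a loose or tight $\varepsilon$-start. Let $z^{k+1}=z^k+\alpha_k\Delta z^k$ with arbitrary $\alpha_k\in(0,1]$, where $\alpha_0=1$ if the start is loose. Then, for all $k$, we have $(\mu_k,x^k,s^k)\in\Omega$ and $0<d_k<\bar d$.*

*Proof.* We use induction and prove at the same time that $\mu_0\beta_k\le t_2^4$ at $z^k$. Both claims hold at $z^0$. Consider one step, and omit the index $k$.

*The step length.* If $\eta\le t$, then (4.4) gives $D,d\le1/(6+\bar G)+O(t^{1/2})<\bar d$. If $\eta>t$, then $\kappa\ge t^3/2$, so $D=O(t^3)$ and $d=O(t^2)$.

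*The bounds (4.2).* Since $d\le0.15$, Bernoulli's inequality gives
$$(1-\alpha)t^p+\tfrac{\alpha}{50}t^p\le(t^+)^p\qquad(1\le p\le13/2).\tag{4.12}$$
So a bound $Lt^p$ on a linear function of $z$ is preserved if the function is at most $Lt^p/50$ at the Newton point. Lemma 4.2 gives $|t_3^N|\le3t^4$ and $|\nu_1^N|\le3t^6$, as well as the required bounds on $a_i^N$, $t_4^N$ and $\nu_2^N-t_3^N$. Also $\mu^N\le t_2^4=O(t^8)$. Hence (4.2) is preserved.

*The bounds on $f$.* By (4.7), $f^+\ge-(1-\alpha)t^{13/2}-O(\alpha t^7)$, so the lower bound follows from (4.12). For the upper bound we need $f^+/t^2\le\bar\eta(1-\alpha d)^2$. If $\eta>t$, this holds because $f^+/t^2\le(1-\alpha)\bar\eta+O(\alpha t^4)$ and $d=O(t^2)$. If $\eta\le t$, then $f^+/t^2\le2t+\alpha^2\bar d^2$, and it holds because $\bar\eta(1-\bar d)^2>\bar d^2$.

*The bound on $\kappa$.* Considering $f\le400t^6$ and $f>400t^6$ separately, we see that $\kappa+O(\alpha t^4)f\ge2\bar Gt^6-O(\alpha t^{10})$. So (4.6) and (4.7) give
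$$\kappa^+\ge2(1-\alpha)\bar Gt^6+\alpha\,(2G(\eta)-12d)\,t^6+\alpha^2t^2D^2-O(\alpha t^7).$$
Now use $(1-\alpha d)^6\le1-6\alpha d+15\alpha^2d^2$ and $d^2\le2D^2+O(t^4)$. We get
$$\kappa^+-2\bar G(t^+)^6\ge\alpha t^6\big[\,2(G(\eta)-\bar G)-12d(1-\bar G)-O(t)\,\big].$$
If $\eta\le t$, the bracket is $2(1-\bar G)(1-6d)-O(t)$. If $\eta>t$, it is at least $2(G(\bar\eta)-\bar G)-O(t)$. In both cases it is positive.

*The bound on $\beta$.* We have $\beta_{k+1}\le\beta_k$, so there is nothing to prove if $t_2^N\ge t_2$. Otherwise (4.4) and (4.5) give
$$0>t_2^N-t_2=f+O(t^8/\kappa+t^2\kappa+t^7),$$
which forces $f=O(t^4)$. For $k\ge1$, Lemma 4.1 then gives $\beta_k\le\Psi_k=O(t^8)$, so $\mu_0\beta_k\le t^8/16\le(t_2^+)^4$. For $k=0$ the same conclusion follows from $\mu_0\le\varepsilon^9$. □

From now on $t_{(k)}$ denotes the value of $t$ at $z^k$. The numbers $f_k,g_k,\eta_k,d_k$ also refer to $z^k$. The sequence $\{t_{(k)}\}$ decreases, and $\|z^k-z^*\|\asymp t_{(k)}$ for $k\ge1$.

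We can now treat weights above the threshold.

**Theorem 4.1.** *Apply Algorithm 3.1 to (3.4) with $\lambda_k=\lambda\in(\lambda^*(\sigma),1)$ for all $k$. There is an $\varepsilon_0>0$, depending only on $\sigma$ and $\lambda$, with the following property. From every loose $\varepsilon$-start with $\varepsilon<\varepsilon_0$ we have $\alpha_k=1$ for all $k$, and*
$$\|z^k-z^*\|\asymp q^{k/2},\qquad\|H(z^k)\|=O(q^k).$$

*Proof.* Take $\bar d=0.15$. We first study the sequence generated by full steps, to which Lemma 4.3 applies. We then check (3.1).

Suppose that $f_k=O(t_{(k)}^7)$ and $d_k\ge0.14$. This holds for $k=0$, where $d_0=1/7+O(\varepsilon^{1/2})$. Write $t=t_{(k)}$. By (4.7),
$$f_{k+1}=d_k^2t^2+O(t^7),\qquad\eta_{k+1}=\frac{d_k^2}{(1-d_k)^2}+O(t^5)>\frac1{100}.$$
So at $z^{k+1}$ we have $\kappa\asymp t^2$, $D=O(t^4)$ and $d_{k+1}=O(t^2)$. By (4.6) and (4.7), the point $z^{k+2}$ has $f=O(t^7)$ and $\kappa=(2G(\eta_{k+1})+O(t))\,t_{(k+2)}^6$. Hence (4.4) gives
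$$d_{k+2}=F(d_k)+O(t^{1/2}).$$
The supposition therefore holds for all even $k$.

It follows that $t_{(2\ell)}\le0.86^\ell\varepsilon$. Since $F$ is a contraction,
$$|d_{2\ell}-d^*|\le100^{-\ell}+C\varepsilon^{1/2}0.93^\ell.$$
These errors are summable, and so are the numbers $d_{2\ell+1}$. Thus $t_{(k)}\asymp\varepsilon q^{k/2}$. Lemma 4.1 gives $\|H(z^k)\|=O(t_{(k)}^2)$ for $k\ge1$, which proves the two rates.

More precisely, Lemma 4.1 gives $\Psi_{2\ell+2}=O(t_{(2\ell)}^8)$ and
$$P_\ell:=\Psi_{2\ell+1}=2d_{2\ell}^4\,t_{(2\ell)}^4\big(1+O(t_{(2\ell)}^2)\big).$$
Consequently
$$P_{\ell+1}/P_\ell=q^4+O(100^{-\ell}+\varepsilon^{1/2}).\tag{4.13}$$

It remains to show that $\Psi_{k+1}\le(1-2\sigma)\Gamma_k$ for all $k$. We have
$$\Gamma_k\ge(1-\lambda)\sum_{j=0}^k\lambda^{k-j}\Psi_j.$$
For odd $k=2\ell+1$ this gives $\Gamma_k\ge(1-\lambda)P_\ell$, which suffices for small $\varepsilon$.

For even $k$, observe that
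$$(1-2\sigma)(1-\lambda)\sum_{i\ge1}\lambda^{2i-1}q^{-4i}>1.$$
Indeed, the series diverges if $\lambda^2\ge q^4$. Otherwise its sum is $\lambda/(q^4-\lambda^2)$, and the inequality is equivalent to $\lambda>\lambda^*(\sigma)$. So there are $r>q^4$ and an integer $J$ with
$$(1-2\sigma)(1-\lambda)\sum_{i=1}^J\lambda^{2i-1}r^{-i}>1.$$
By (4.13), there is an $\ell_0$ independent of $\varepsilon$ such that $P_{\ell+1}\le rP_\ell$ for $\ell\ge\ell_0$. For $\ell\ge\ell_0+J$ we obtain
$$(1-2\sigma)\Gamma_{2\ell}\ge(1-2\sigma)(1-\lambda)\sum_{i=1}^J\lambda^{2i-1}P_{\ell-i}\ge P_\ell.$$
For the finitely many remaining $\ell$, we have $\Gamma_{2\ell}\ge(1-\lambda)\lambda^{2\ell}\varepsilon^2$ because the start is loose, while $P_\ell=O(\varepsilon^4)$. So every full step is accepted. □

We turn to the sublinear regime. From a loose start the first full step gives $\Psi=O(\varepsilon^4)$, while $\Gamma_0\ge\varepsilon^2$. So $\alpha_0=1$, and Lemma 4.3 applies to every run of Algorithm 3.1 from a loose or tight start.

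Fix $\sigma_1\in(0,\sigma)$ and put $\chi:=2\sigma_1(1-\lambda)$. For small $\varepsilon$, (3.1) and (3.2) give
$$\Gamma_{k+1}\le(1-\chi\alpha_k)\Gamma_k.\tag{4.14}$$
Fix $\vartheta\in(0,1)$ and $\rho$ with
$$\lambda_\vartheta:=\frac{\lambda+\vartheta}{1-\vartheta}<\rho<1.$$
By (4.4), there is a $K$ such that $12d_k\le\min\{\vartheta,\chi/2\}$ whenever $f_k\ge Kt_{(k)}^6$. We call such an index $k$ *high*, and every other index *low*. Constants may now depend on these choices. For $p\in\{4,8,12\}$ put
$$\Phi^p_k:=\Gamma_k/t_{(k)}^p,\qquad R_p(\alpha):=\frac{1-\chi\alpha}{(1-\bar d\alpha)^p}.$$

**Lemma 4.4.** *The following hold for $p\in\{4,8,12\}$.*

(i) *If $k$ is high, then $\Phi^p_{k+1}\le(1-\chi\alpha_k/2)\Phi^p_k$.*

(ii) *If $k$ is low, then $\alpha_k^2\le C\big((\Phi_k^4)^{1/2}+t_{(k)}^4\big)$.*

(iii) *Let $j<k$. Suppose that every low index $i\in(j,k]$ satisfies $\Psi_i\le\vartheta\Gamma_i$ and, if $i<k$, also $\lambda_\vartheta R_p(\alpha_i)\le\rho$. Then $\Phi_k^p\le8\rho^n\Phi^p_j$, where $n$ is the number of low indices in $(j,k]$.*

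*Proof.* Assertion (i) follows from (4.14) and $(1-\alpha_kd_k)^p\ge1-\chi\alpha_k/2$.

At a low index $\kappa=O(t^6)$, so $D\asymp1$. Then (4.7) gives
$$\alpha_k^2t_{(k)}^2\le C\big(|f_{k+1}|+t_{(k)}^6\big).\tag{4.15}$$
By Lemma 4.1, $f_{k+1}\le C\Gamma_k^{1/2}$. Together with (4.3), this proves (ii).

For (iii), let $i\in(j,k]$ be low. We claim that $12\alpha_{i-1}d_{i-1}\le\vartheta$. This is clear if $i-1$ is high. If $i-1$ is low, then (4.15) gives $\alpha_{i-1}=O(t_{(i-1)}^2)$, and the claim again follows.

Moreover, (3.2) and $\Psi_i\le\vartheta\Gamma_i\le\vartheta\Gamma_{i-1}$ give $\Gamma_i\le(\lambda+\vartheta)\Gamma_{i-1}$. So the step that arrives at $i$ multiplies $\Phi^p$ by at most $\lambda_\vartheta$.

A step from a low index $i$ to a high one multiplies $\Phi^p$ by at most $R_p(\alpha_i)$, by (4.14). If $i>j$, we pair it with the step that arrives at $i$, and the pair contributes at most $\rho$. If $i=j$, it contributes at most $0.85^{-12}<8$. Steps between two high indices contribute at most $1$. Multiplying these factors proves (iii). □

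**Theorem 4.2.** *Apply Algorithm 3.1 to (3.4) with $0\le\lambda_k\le\lambda<1$ for all $k$. There is an $\varepsilon_0>0$, depending only on $\sigma$ and $\lambda$, with the following property. Let $\varepsilon<\varepsilon_0$, and suppose that either*

(a) *$\lambda<\lambda^*(\sigma)$ and $z^0$ is a loose $\varepsilon$-start, or*

(b) *$z^0$ is a tight $\varepsilon$-start.*

*Then $z^k\to z^*$, and there is a $C>0$, depending on the run, such that*
$$\|z^k-z^*\|\ge Ck^{-1/4},\qquad\|H(z^k)\|\ge Ck^{-7/4}\qquad(k\ge1).$$

*Proof.* **Step 1: convergence.** Suppose that $t_{(k)}\not\to0$. By Lemma 4.1, $\Psi_k$ is bounded away from zero, and hence so is $\mu_k\ge\mu_0\beta_k$. The iterates then lie in a compact set on which $H$ is smooth and $H'$ is invertible. Since $\beta_k\le\gamma\|H(z^k)\|$, Taylor's formula gives, uniformly in $k$,
$$\Psi(z^k+\alpha\Delta z^k)\le[1-2(1-\mu_0\gamma)\alpha]\Psi_k+O(\alpha^2).$$
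So the step sizes are bounded away from zero. Then (4.14) gives $\Gamma_k\to0$, a contradiction.

Thus $z^k\to z^*$. Since $t_{(k+1)}\ge(1-0.15\alpha_k)t_{(k)}$, we also have $\sum\alpha_k=\infty$.

**Step 2: the constants can be chosen so that $\lambda_\vartheta R_4(\alpha_k)\le\rho$ at every low index.**

In case (a), use (2.2) to choose $\sigma_1$ close to $\sigma$ and $\bar d$ close to $d^*$, so that $\lambda(1-\chi)<(1-\bar d)^4$. The function $(1-\bar d\alpha)^4-\lambda(1-\chi\alpha)$ decreases on $[0,1]$, because
$$4\bar d(1-\bar d)^3>\tfrac14\ge\lambda\chi.$$
It is positive at $\alpha=1$, so $\lambda R_4<1$ on $[0,1]$. It suffices to take $\vartheta$ small and $\rho$ close to $1$.

In case (b), fix any admissible constants. By Lemma 4.4(ii), there is a $\zeta>0$ such that the required inequality holds at each low index with $\Phi^4_k\le8\zeta$. We prove $\Phi^4_k\le8\zeta$ by induction. By Lemma 4.1, $\Phi_0^4=O(\varepsilon^8)<\zeta$. Given $k$, let $j\le k$ be the last index with $\Phi_j^4<\zeta$, and assume $j<k$. For small $\varepsilon$, each low $i\in(j,k]$ satisfies
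$$\Psi_i\le Ct_{(i)}^8\le\vartheta\zeta t_{(i)}^4\le\vartheta\Gamma_i.\tag{4.16}$$
Lemma 4.4(iii) and the induction hypothesis give $\Phi_k^4\le8\zeta$.

**Step 3: $\Phi_k^4\to0$.** Let $\zeta>0$ be arbitrary. Since $t_{(i)}\to0$, (4.16) holds at all large low indices with $\Phi_i^4\ge\zeta$.

Suppose that $\Phi_k^4\ge\zeta$ for all large $k$. If there are infinitely many low indices, Lemma 4.4(iii) gives $\Phi_k^4\to0$. If there are finitely many, the same follows from Lemma 4.4(i) and $\sum\alpha_k=\infty$. Both cases contradict the supposition, so $\Phi_j^4<\zeta$ infinitely often.

For large $k$, apply Lemma 4.4(iii) from the last such $j\le k$. This gives $\Phi_k^4\le8\zeta$, as required.

In the remaining steps, constants may depend on the run.

**Step 4: $\Gamma_k=O(t_{(k)}^{12})$.** By Step 3 and Lemma 4.4(ii), $\alpha_k\to0$ along low indices. So $\lambda_\vartheta R_p(\alpha_k)\le\rho$ for $p=8,12$ at all low indices beyond some $k_0\ge1$. This has the following consequence:
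$$\text{if }\Psi_k\le Lt_{(k)}^p\text{ at all low }k\ge k_0,\text{ then }\Phi_k^p\le8\max\{L/\vartheta,\ \Phi_{k_0}^p\}\text{ for all }k\ge k_0.\tag{4.17}$$
To see this, apply Lemma 4.4(iii) from the last $j\in[k_0,k]$ with $\Phi_j^p<L/\vartheta$, or from $k_0$ if there is none.

By Lemma 4.1, the hypothesis of (4.17) holds for $p=8$. Hence $\Gamma_k=O(t_{(k)}^8)$ and $f_k=O(t_{(k)}^4)$.

We use this to improve the bound on $g$. By (4.5), $(t_2^N-t_2)^2\le8t^4D^2+O(t^8)$. By (4.7), $\alpha^2t^2D^2=f^+-(1-\alpha)f+O(\alpha t^7)$. So (4.8) gives
$$-g^+\le-(1-\alpha)g+O(\alpha t^8),$$
$$g^+-8(t^+)^2f^+\le(1-\alpha)(g-8t^2f)+8\big(t^2-(t^+)^2\big)f^++O(\alpha t^8).$$
The middle term on the right is $O(\alpha t^6)$. By (4.12) and induction, both $-g$ and $g-8t^2f$ stay below a constant multiple of $t^6$. Thus $g_k=O(t_{(k)}^6)$.

Lemma 4.1 now gives the hypothesis of (4.17) for $p=12$, and the claim follows.

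**Step 5: the rate.** We now have $f_k=O(t_{(k)}^6)$, so $D\asymp d\asymp1$ at all iterates. Put $u_k:=t_{(k)}^{-4}$. Then $u_{k+1}-u_k\asymp\alpha_ku_k$, and (4.7) gives
$$\alpha_k^2t_{(k)}^2\le C(f_{k+1}-f_k)+C\alpha_kt_{(k)}^6.$$
Divide by $t_{(k)}^{10}$ and sum:
$$\sum_{j<k}(\alpha_ju_j)^2\le C\sum_{j<k}(f_{j+1}-f_j)\,t_{(j)}^{-10}+C\sum_{j<k}\alpha_ju_j.$$
The last sum is $O(u_k)$. The first sum on the right is also $O(u_k)$, by summation by parts, because
$$|f_{j+1}|\,t_{(j)}^{-10}=O(u_j),\qquad|f_{j+1}|\,\big(t_{(j+1)}^{-10}-t_{(j)}^{-10}\big)=O(\alpha_ju_j).$$
By the Cauchy–Schwarz inequality,
$$(u_k-u_0)^2\le Ck\sum_{j<k}(\alpha_ju_j)^2\le Cku_k.$$
Hence $u_k=O(k)$, that is, $t_{(k)}\ge Ck^{-1/4}$. The bound on $\|H(z^k)\|$ follows from Lemma 4.1. □

## 5. Numerical values

Table 1 is computed from (2.2) and does not report experiments.

| $\sigma$ | $10^{-4}$ | $0.1$ | $0.25$ | $0.4$ | $\uparrow 1/2$ |
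|---|---|---|---|---|---|
| $\lambda^*(\sigma)$ | 0.5397 | 0.5881 | 0.6530 | 0.7058 | 0.7346 |

Table 1. The threshold for problem (3.4)

The experiments in [12] use $\sigma=10^{-4}$ and compare $\lambda=0$ with $\lambda=0.2$. On (3.4), from loose $\varepsilon$-starts with small $\varepsilon$, both choices converge sublinearly. The choice $\lambda=0.55$ converges linearly from the same points. The threshold does not depend on $\delta$ or $\gamma$.

**Remark 5.1.** Replace $\Gamma_k$, for $k\ge1$, by $\max\{\Psi_k,\Psi_{k-1}\}$. This is the shortest non-monotone window in the rule of Grippo, Lampariello and Lucidi [5]. In the proof of Theorem 4.1, all $d_{2\ell}$ lie within $O(\varepsilon^{1/2})$ of $[1/7,\,0.14292]$, so $P_{\ell+1}<0.55P_\ell$ for every $\ell$. Hence, for $\sigma\le1/5$ and small $\varepsilon$, this rule accepts every full step from a loose $\varepsilon$-start.

**Remark 5.2.** Both theorems also hold for the Chen–Harker–Kanzow–Smale function $x+s-\sqrt{(x-s)^2+4\mu^2\mathbf e}$, the second smoothing function considered in [12]. Lemma 3.1 then holds with $\omega_\pm=w_\pm$, $\hat X=X^N$ and $\hat S=S^N$. This only removes some error terms from the proof of Lemma 4.2.

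## 6. Conclusions

On a strictly feasible SOCP with a unique solution, the Zhang–Hager weight can decide between linear and sublinear convergence of Algorithm 3.1. For loose starts sufficiently near the solution of (3.4), the change occurs exactly at the root of (2.2). Memory alone does not remove the slow behaviour, since tight starts give sublinear convergence for every weight below one. Above the threshold, a larger initial residual therefore leads to a better rate.

The results are local, use a small initial smoothing parameter, and concern one problem. We do not treat $\lambda=\lambda^*(\sigma)$, and we do not claim that the exponents in Theorem 4.2 are exact.
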